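# What class labels are worth in margin-based rule generation

Claude

*Autonomous unpublished manuscript*

**Abstract** A relational learner consults the class labels when it decides which rules to generate, whereas many propositionalization methods do not. We determine how many more rules the second approach can need, when rule sets are scored by the mean and variance of their margins and their weights have $p$-norm at most one. Fix any instance distribution and any language of $N$ rules, and suppose that for each labeling some $k$ rules nearly match the whole language. We prove that for $2\le p<\infty$, one list of $O(k^{2-2/p}\log N)$ rules, chosen without labels, nearly matches the language for all labelings at once. A construction based on hash trees shows that this is optimal up to a factor $k^{o(1)}$, even for Boolean rules. If the selected rules may carry arbitrary weights, the tight bound is $k^2\log N$. For $p<2$, all $N$ rules can be necessary although $k$ is constant. Thus $p=2$ is the only norm for which labels never save more than a logarithmic factor. For this norm we also give an algorithm that builds the list by running a relational learner on synthetic labels.

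**Keywords** Rule learning · Relational learning · Propositionalization · Margins · Feature efficiency

## 1 Introduction

A first-order language contains far more rules than a learner can use, so every system must decide which ones to generate. Relational learners make this decision while they fit the labels. Many propositionalization methods make it beforehand and produce one table that can be reused for every target. How much larger that table has to be is a basic question in inductive logic programming (ILP).

Rückert and Kramer (2008) raise this question for their system RUMBLE, which weights rules by optimizing the mean and variance of the margins under a $p$-norm constraint. They distinguish five kinds of rule generation. The first three use at most the unlabeled instances, and we call them *class-blind*. The other two are *class-dependent*. In their comparison of six strategies, a class-blind one performed best, ahead of greedy refinement. They name the number of rules needed for a given performance *feature efficiency* and leave its study to future work.

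We determine the largest possible gap in feature efficiency between the two families. It is governed by the norm parameter, which was introduced for another purpose, namely to control how evenly the weights are spread. Table 1 summarizes the results.

**Table 1** Worst-case number of class-blind rules, if $k$ class-dependent rules suffice for every labeling. Dependence on the accuracy and factors $k^{o(1)}$ are omitted

| Setting | Class-blind rules |
|---|---|
| $1\le p<2$ | $N$, even for constant $k$ |
| $p=2$ | $k\log N$ |
| $2<p<\infty$ | $k^{2-2/p}\log N$ |
| $2\le p<\infty$, arbitrary weights on the selected rules | $k^2\log N$ |

The upper bounds hold separately for every distribution and every finite language, and against class-dependent strategies with unlimited data and computation. The factor $\log N$ is essentially the description length of one rule. For $p\ge2$, ignoring the labels therefore has polynomial cost even in languages of exponential size.

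Section 2 reviews earlier work. Section 3 defines feature efficiency and presents the upper bounds and the algorithm. Section 4 gives the lower bounds, and Sect. 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Related work

Comparisons of propositionalization methods (Kramer et al. 2001) and of dynamic feature construction (Landwehr et al. 2006; Schouterden et al. 2019) have mostly been experimental. On the theoretical side, determinate clauses of bounded depth admit polynomial propositional representations (Džeroski et al. 1992), while exact translations of richer languages can be exponentially large (De Raedt 1998). These results depend on the syntax of the language and do not adapt to the distribution.

Barron (1993) showed that adaptively chosen features can be exponentially more efficient than fixed ones for $\ell_1$-bounded combinations. Our result for $p<2$ is a simple variant of his orthogonality argument. Kamath et al. (2020) study the dimension needed by fixed features, and Patel (2026) and Barzilai (2026) prove distribution-free separations between learned and fixed features. That work exhibits gaps for particular classes. Our main concern is how large the gap can be for any class.

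The closest upper bounds are for random features. Bach (2017) approximates a Hilbert ball with a number of features governed by its effective dimension. This quantity is not controlled by $k$. For example, if $N$ rules agree outside a set of probability $\varepsilon/4$ and are independent on it, one rule suffices for accuracy $\varepsilon$, but the effective dimension at that accuracy is of order $N$. Celentano et al. (2021) treat $p$-norms with $p>1$. Their norms are normalized by a probability measure on the features, and their bounds depend on the sample size and on distributional assumptions.

Entropy estimates also connect nonlinear approximation with linear widths (Gordon et al. 1987; Temlyakov 1998). However, the resulting subspaces are arbitrary, and one basis function may involve every rule. The requirement that features be rules is what produces the exponents in Table 1. We know of no earlier determination of these exponents.

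Our upper bound combines a minimax argument with Gaussian averaging, an idea from the factorization theorems of Kwapień (1972) and Maurey (1974). It also uses spectral sparsification (Batson et al. 2012; Cohen et al. 2016). The lower bound borrows hash trees (Merkle 1987), masks that cancel in pairs (Chaum 1988), and an inequality for expanders (Berinde et al. 2008).

## 3 Class-blind rule generation

We first define the two measures of feature efficiency, then bound one by the other, and finally turn the bound into an algorithm.

### 3.1 Feature efficiency

Let $D$ be a distribution on an instance space $\mathcal X$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. A *language* $R$ is a family of $N$ rules $r:\mathcal X\to[-1,1]$. Different rules may have the same values. A weight vector $w$ defines the rule set $f_w=\sum_r w_r r$. A *labeling* is a function $\eta:\mathcal X\to[-1,1]$, which specifies a class $y\in\{-1,+1\}$ through $\mathbf E[y\mid x]=\eta(x)$.

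If the margin $yf(x)$ has mean $\mu$ and variance $\sigma$, we score $f$ by
$$L_\eta(f):=(1-\mu)^2+\sigma=\mathbf E(y-f(x))^2=\|\eta-f\|^2+1-\|\eta\|^2 .$$
This bounds the classification error from above. It is RUMBLE's margin minus variance (MMV) criterion with the scale fixed, because
$$\mu-\sigma=\max_s\big[s-\tfrac14-\mathbf E(sy-f(x))^2\big],$$
with the maximum at $s=\mu+\frac12$. Hence, if $w$ maximizes MMV over the unit $p$-ball, then $w/s$ minimizes $L_\eta$ over the ball of radius $1/s$.

The benchmark is the performance of the whole language,
$$L^*_\eta:=\min_{\|w\|_p\le1}L_\eta(f_w).$$
We call $g$ *$\varepsilon$-optimal* for $\eta$ if $L_\eta(g)\le L^*_\eta+\varepsilon$. A generation strategy outputs a nonempty list $r_1,\dots,r_n$ of rules from $R$, in which repetitions are allowed and counted. The list *serves* $\eta$ within $\varepsilon$ if some $\sum_i v_ir_i$ with $\|v\|_p\le1$ is $\varepsilon$-optimal. We compare two numbers.

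- The *class-dependent complexity* $k_p(\varepsilon)$ is the least $k$ such that each labeling is served within $\varepsilon$ by some list of length $k$.
- The *class-blind complexity* $n_p(\varepsilon)$ is the least $n$ such that one list of length $n$ serves every labeling within $\varepsilon$.

Both depend on $D$ and $R$, and clearly $k_p(\varepsilon)\le n_p(\varepsilon)\le N$. We write $k_p^\circ$ and $n_p^\circ$ for the versions in which $v$ is unconstrained and the benchmark is unchanged.

### 3.2 The cost of ignoring the labels

For $0<\varepsilon\le\frac12$, put
$$\kappa:=\min\{p,\ln 2N\},\qquad T^2:=8\big(\kappa+2\ln\tfrac1\varepsilon\big),\qquad \varepsilon':=5T^2\varepsilon .$$
For fixed finite $p$, we have $\varepsilon'=O(\varepsilon\ln\frac1\varepsilon)$.

**Theorem 1** *There is an absolute constant $C$ such that for every distribution, every language of $N$ rules, every $p\in[2,\infty]$ and every $\varepsilon\in(0,\frac12]$,*
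$$n_p(\varepsilon')\le \frac{C\,k_p(\varepsilon)^{2-2/p}\ln 2N}{\varepsilon^2},\qquad n_p^\circ(\varepsilon')\le \frac{C\,k_p^\circ(\varepsilon)^{2}\ln 2N}{\varepsilon^2}.$$

The idea of the proof is as follows. If no short list works, minimax duality gives a distribution over labelings whose residuals are, in mean square, almost uncorrelated with every rule. This alone does not defeat a class-dependent strategy, because each residual may correlate strongly with a rule of its own.

We therefore replace the distribution by a Gaussian with the same second moments. The expected losses stay the same, and for $p\ge2$ the benchmark weights remain nearly feasible. Now, however, even the best of the $N$ rules gains only a factor $O(\log N)$ in squared correlation. Scaling and clipping the Gaussian gives a labeling that no short list serves, even one chosen for it.

### 3.3 The generation algorithm

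Let $p=2$ and let $D$ be uniform on $m$ unlabeled instances. Suppose we know the Gram matrix $K(x,x')=\sum_r r(x)r(x')$. It can be available without enumerating the language. For instance, the $0/1$-valued conjunctions of a set of basic queries have $K(x,x')=2^{j}$, where $j$ is the number of queries true in both instances.

Suppose also that a procedure Learn, given any $\eta\in[-1,1]^m$, returns at most $k$ rules that serve $\eta$ within $\varepsilon$. Put $t=4k\ln(2N)/\varepsilon$. Let $\mathcal M$ be the set of covariance matrices of centered random vectors $(\eta,u,e,z)\in\mathbb R^{4m}$ that satisfy $e=\eta-K^{1/2}u$ and
$$\max_x\mathbf E\,\eta(x)^2\le1,\quad \mathbf E\|u\|_2^2\le1,\quad \mathbf E\|e\|^2\le1,\quad \mathbf E\|z\|^2\le1 .$$
This is the feasible set of a semidefinite program. For $M\in\mathcal M$ define
$$\Psi(r,M):=\mathbf E_M\big[2\langle z,\eta\rangle-\|z\|^2-\|e\|^2-t\langle r,z\rangle^2\big],$$
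which is linear in $M$. In Algorithm 1, "clip" truncates values to $[-1,1]$. The parameters $I,B,\alpha$ and the final thinning step are specified in the Appendix.

**Algorithm 1** Class-blind generation from synthetic labels

```
procedure Generate(K, Learn)
    M ← 0
    for i = 1, ..., I
        draw B Gaussian vectors (η, u, e, z) with covariance M
        call Learn(clip(η/T)) for each of them
        r_i ← the returned rule r that minimizes Ψ(r, M)
        M ← Euclidean projection onto 𝓜 of M + α ∇Ψ(r_i, ·)
    end for
    return the list obtained by thinning r_1, ..., r_I
end procedure
```

**Theorem 2** *With probability at least $2/3$, Algorithm 1 returns $O(k\ln(2N)/\varepsilon^2)$ rules that serve every labeling within $\varepsilon'$. The numbers of calls to* Learn*, of projections and of other arithmetic operations are polynomial in $m$, $k$, $\ln 2N$ and $1/\varepsilon$.*

The algorithm never sees a real label, and it accesses the language only through $K$ and Learn.

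## 4 Separating the strategies

We now show that neither the exponents in Theorem 1 nor the condition $p\ge2$ can be improved.

### 4.1 Norms with $p\ge2$

**Theorem 3** *Fix $p\in[2,\infty]$ and $c\ge0$. There is a sequence of distributions and languages of $\{-1,+1\}$-valued rules, with $k\to\infty$, $\varepsilon\to0$, $1/\varepsilon=k^{o(1)}$ and $\ln N=k^{c+o(1)}$, such that*
$$k_p(\varepsilon)\le k,\qquad k_p^\circ(\varepsilon)\le k^{1-1/p},\qquad n_p(\tfrac13)\ge n_p^\circ(\tfrac13)\ge k^{2-2/p-o(1)}\ln N .$$
*If $c=0$, then also $\varepsilon\ln N\to0$.*

Here $\varepsilon'\to0$ whenever $p$ is finite or $c=0$. In these cases both bounds of Theorem 1 are attained up to a factor $k^{o(1)}$. The proof bounds the average loss over random labelings, so it also applies to randomized class-blind strategies.

Counting dimensions cannot give this result, because the hard labelings span a space of dimension only $k^{1-1/p+o(1)}\ln N$. In the construction, each rule describes one step of a computation that hashes the labeling. The rule also carries noise, which cancels only against consistent neighboring steps. A class-dependent strategy selects the steps of the one computation it needs. We show that a class-blind strategy must pay for almost a whole computation per dimension.

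### 4.2 Norms with $p<2$

**Theorem 4** *Let $1\le p<2$. For every $s$ there are a distribution and a language of $N=2^s$ determinate chain rules, each with $s+2$ literals, such that for all $\varepsilon\in(0,1)$,*
$$k_p(\varepsilon)\le\big\lceil(3/\varepsilon)^{2p/(2-p)}\big\rceil,\qquad n_p(\varepsilon)=n_p^\circ(\varepsilon)=N .$$

The exponent $2-2/p$ falls to one as $p$ decreases to two. Immediately below two, the cost becomes exponential in the length of the rules.

## 5 Discussion and conclusion

The value of class labels for rule generation depends sharply on the norm. They can save an exponential factor for $p<2$, only a factor of order $\log N$ for $p=2$, and a factor of about $k^{1-2/p}\log N$ for larger $p$. The value $p=2$, which Rückert and Kramer found to work well in practice, is thus also the one at which class-blind generation has its strongest guarantee.

Our comparison concerns the number of rules needed to serve all labelings. A particular labeling may be much easier for a class-dependent strategy, and the theorems do not show that a given heuristic, such as maximum dispersion, finds a good list. They measure performance by $L_\eta$ and make no claim about excess zero-one error. Two questions remain open: whether the loss of accuracy from $\varepsilon$ to $\varepsilon'$ can be reduced to an absolute constant factor, and whether Theorem 2 extends to languages whose Gram matrix is hard to compute.

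## Appendix: Proofs

For $\eta,z\in L^2(D)$ and $w\in\mathbb R^N$, define the quadratic form
$$\Phi(\eta,w,z):=2\langle z,\eta\rangle-\|z\|^2-\|\eta-f_w\|^2,$$
and put $\delta:=3T^2\varepsilon$. Note that $T^2>16$.

We use two standard facts. A centered Gaussian vector $z$ satisfies $\mathbf E\|z\|^4\le3(\mathbf E\|z\|^2)^2$. Also, centered Gaussian variables $Z_1,\dots,Z_n$ of variance at most $v$ satisfy
$$\mathbf E\max_i Z_i^2\le4v\ln 2n. \tag{1}$$
The latter follows from Jensen's inequality and $\mathbf E\exp(Z_i^2/4v)\le\sqrt2$.

**Lemma 1** *Let $(\eta,w,z)$ be a finite-dimensional centered Gaussian triple, and let $s_r^2=\mathbf E w_r^2$. Assume that*
$$\sup_x\mathbf E\,\eta(x)^2\le1,\quad\|s\|_p\le1,\quad\mathbf E\|z\|^2\le1,\quad\mathbf E\|\eta-f_w\|^2\le1 .$$
*Let $G$ be a random variable such that, for each outcome, some $g$ that is $\varepsilon$-optimal for $\bar\eta=\operatorname{clip}(\eta/T)$ has $|\langle g,z\rangle|\le G$. Then*
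$$\mathbf E\,\Phi(\eta,w,z)\le\delta+\mathbf E G^2/\varepsilon .$$

*Proof* We first show that $\Pr[\|w\|_p>T]\le\varepsilon^2$. If $\kappa=p$, let $q=T^2/8\ge p$. Minkowski's inequality and the Gaussian moment bound give $(\mathbf E\|w\|_p^q)^{1/q}\le\sqrt q\,\|s\|_p$. By Markov's inequality, the probability is at most $8^{-q/2}\le\varepsilon^2$. If $\kappa=\ln2N$, note that $\|w\|_p>T$ forces $|w_r|>Ts_r$ for some $r$. This has probability at most $2N\exp(-T^2/2)\le\varepsilon^2$.

Since $\Phi\le\|\eta\|^2$, the Cauchy–Schwarz inequality shows that this event contributes at most $\sqrt3\,\varepsilon$ to $\mathbf E\Phi$.

Outside the event, $w/T$ is feasible for the benchmark. Write $e=\eta-f_w$ and $\rho=\eta-T\bar\eta$. The $\varepsilon$-optimality of $g$ gives
$$2\langle z,T\bar\eta-Tg\rangle-\|z\|^2\le\|T\bar\eta-Tg\|^2\le\|e-\rho\|^2+T^2\varepsilon .$$
Rearranging,
$$\Phi\le T^2\varepsilon+2TG+2\|z-e\|\,\|\rho\|+\|\rho\|^2 .$$
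For a standard normal $Z$, we have $\mathbf E\|\rho\|^2\le\mathbf E(|Z|-T)_+^2\le\exp(-T^2/2)\le\varepsilon^2$. Moreover, $\mathbf E\|z-e\|^2\le4$ and $2TG\le T^2\varepsilon+G^2/\varepsilon$. Altogether, $\mathbf E\Phi\le(2T^2+7)\varepsilon+\mathbf EG^2/\varepsilon$, which implies the claim. □

We also need the following form of spectral sparsification.

**Theorem 5** (Cohen et al. 2016) *Let $A$ be a matrix with operator norm at most one and squared Frobenius norm at most $F$, where $F\ge1$. In polynomial time one can compute a diagonal matrix $S$ with $O(F)$ nonzero entries such that $\|A^\top S^2A-A^\top A\|_{\rm op}\le\frac12$.*

*Proof of Theorem 1* The proof has four steps.

*Step 1: atoms.* We choose a finite family $\mathcal A$ in the unit ball of $L^2(D)$ and a number $\Lambda\ge1$ such that every labeling has an $\varepsilon$-optimal $g$ with
$$|\langle g,z\rangle|\le\Lambda\max_{\phi\in\mathcal A}|\langle\phi,z\rangle|\quad\text{for all }z. \tag{2}$$
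For the first bound, take $\mathcal A=R$ and $\Lambda=k_p(\varepsilon)^{1-1/p}$. Then (2) follows from Hölder's inequality.

For the second bound, let $k=k_p^\circ(\varepsilon)$. In the span of each list of $k$ rules, take a $\frac12$-net of the unit ball with at most $5^k$ points. Let $\mathcal A$ be the union of these nets, so that $|\mathcal A|\le(5N)^k$. We may take $g$ to be the projection of $\eta$ onto such a span. Then $\|g\|\le1$, and (2) holds with $\Lambda=2$.

In both cases put $t=4\Lambda^2\ln(2|\mathcal A|)/\varepsilon$.

*Step 2: a distribution on atoms.* Call $(\eta,w,z)$ *admissible* if $\eta$ is a labeling and $\|w\|_p$, $\|z\|$ and $\|\eta-f_w\|$ are all at most one. We claim that some probability vector $\pi$ on $\mathcal A$ satisfies
$$\Phi(\eta,w,z)\le\delta+t\sum_\phi\pi_\phi\langle\phi,z\rangle^2\quad\text{for all admissible triples.} \tag{3}$$
By compactness of the simplex, it suffices to treat finitely many triples $(\eta_j,w_j,z_j)$. By the minimax theorem, it then suffices to show that every probability vector $(\beta_j)$ satisfies
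$$\sum_j\beta_j\Phi(\eta_j,w_j,z_j)\le\delta+t\max_\phi\sum_j\beta_j\langle\phi,z_j\rangle^2. \tag{4}$$

Let $(\eta,w,z)=\sum_j\sqrt{\beta_j}\,Z_j\,(\eta_j,w_j,z_j)$, with independent standard normal $Z_j$. The expectation of any quadratic form in this triple equals its $\beta$-average over the given triples. Because $p/2\ge1$, the triangle inequality gives
$$\|s\|_p^2=\Big\|\sum_j\beta_jw_j^2\Big\|_{p/2}\le\sum_j\beta_j\|w_j\|_p^2\le1,$$
where squares are taken coordinatewise. The other moment conditions of Lemma 1 follow from admissibility. Applying the lemma with $G=\Lambda\max_\phi|\langle\phi,z\rangle|$ and using (1) proves (4).

*Step 3: thinning.* Let $\lambda=\varepsilon/t\le1$, $\hat\phi=(\phi,1)\in L^2(D)\oplus\mathbb R$ and $\Sigma=\sum_\phi\pi_\phi\,\hat\phi\otimes\hat\phi$. In the span of the $\hat\phi$, the matrix with rows $\sqrt{\pi_\phi}\,(\Sigma+\lambda)^{-1/2}\hat\phi$ has operator norm at most one and squared Frobenius norm at most $2/\lambda$. Theorem 5 gives weights $c_\phi\ge0$, of which $O(t/\varepsilon)$ are nonzero, such that
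$$-\tfrac12(\Sigma+\lambda)\preceq\sum_\phi c_\phi\,\hat\phi\otimes\hat\phi-\Sigma\preceq\tfrac12(\Sigma+\lambda).$$
Testing the right inequality on $(0,1)$ shows that $\sum_\phi c_\phi\le2$.

List each atom $\lceil2tc_\phi\rceil$ times. The resulting list $\phi_1,\dots,\phi_n$ has length $n=O(t/\varepsilon)$. Put $\Gamma=\sum_i\phi_i\otimes\phi_i$. Testing the left inequality on $(z,0)$ and inserting the result in (3) gives
$$\Phi(\eta,w,z)\le\delta+\varepsilon+\langle z,\Gamma z\rangle\quad\text{for all admissible triples.} \tag{5}$$

*Step 4: weights.* Given a labeling $\eta$, let $w$ attain $L^*_\eta$ and let $z=(1+\Gamma)^{-1}\eta$. This triple is admissible. Put $v_i=\langle\phi_i,z\rangle$, so that $\sum_iv_i\phi_i=\Gamma z=\eta-z$. By (5),
$$\Big\|\eta-\sum_iv_i\phi_i\Big\|^2=\|z\|^2\le\langle z,\eta\rangle=2\langle z,\eta\rangle-\|z\|^2-\langle z,\Gamma z\rangle\le\|\eta-f_w\|^2+\delta+\varepsilon .$$
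Furthermore, $\|v\|_p^2\le\|v\|_2^2=\langle\eta,\Gamma(1+\Gamma)^{-2}\eta\rangle\le\frac14$. Since $\delta+\varepsilon\le\varepsilon'$, this proves the first bound.

For the second bound, $n=O(k\ln(2N)/\varepsilon^2)$. Replace each atom by $k$ rules whose span contains it. □

*Proof of Theorem 2* Write the $m\times N$ matrix of rule values in polar form $K^{1/2}U$. The maps $w\mapsto Uw$ and $u\mapsto U^\top u$ do not increase Euclidean norms, and under either map $f_w=K^{1/2}u$. Thus every admissible triple gives a matrix of rank at most one in $\mathcal M$, and every $M\in\mathcal M$ gives a Gaussian triple as in Lemma 1.

Fix $M$. For one call to Learn, let $V$ be the largest value of $\mathbf E_M\langle r,z\rangle^2$ among the returned rules. Let $v$ be the least possible value of $V$ with $\Pr[V>v]\le\varepsilon^4$. Then $\Pr[V\ge v]\ge\varepsilon^4$.

Let $g$ be the best combination of the returned rules with weights in the unit ball, and put $G=|\langle g,z\rangle|$. If $V\le v$, then $G^2$ is at most $k$ times the maximum of $\langle r,z\rangle^2$ over the fixed set of rules with variance at most $v$. In all cases $\|g\|\le1+\sqrt{1+\varepsilon}\le3$. By (1) and the Cauchy–Schwarz inequality,
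$$\mathbf EG^2\le4kv\ln2N+9\sqrt3\,\varepsilon^2 .$$
Lemma 1 now shows that any rule $r$ with variance at least $v$ has $\Psi(r,M)\le\delta+16\varepsilon$. With $B=\lceil\varepsilon^{-4}\ln3I\rceil$, every round finds such a rule with probability at least $2/3$ overall.

The set $\mathcal M$ has diameter $O(m)$, and the gradients of $\Psi(r,\cdot)$ have norm $O(t)$. With step size $\alpha=m/(t\sqrt I)$, projected gradient ascent has average regret $O(mt/\sqrt I)$ against any sequence of these linear payoffs (Zinkevich 2003). For a suitable $I=O((mt/\varepsilon)^2)$, it follows that
$$\frac1I\sum_i\Psi(r_i,M)\le\delta+17\varepsilon\quad\text{for all }M\in\mathcal M .$$
The uniform distribution on $r_1,\dots,r_I$ therefore satisfies (3) with $\delta+17\varepsilon$ in place of $\delta$. Thinning is Step 3 above, and Step 4 gives excess loss at most $\delta+18\varepsilon\le\varepsilon'$. □

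For the lower bound, say that maps $H_1,\dots,H_b$ *expand a set $P$ by $\beta$* if $\sum_e|H_e(P)|\ge\beta b|P|$. The next lemma is the argument of Berinde et al. (2008), applied to vectors.

**Lemma 2** *Suppose $H_1,\dots,H_b$ expand every subset of a finite set $P$ by $\frac34$. Then any vectors $(c_\tau)_{\tau\in P}$ in a normed space satisfy*
$$\sum_e\sum_\omega\Big|\sum_{\tau:H_e(\tau)=\omega}c_\tau\Big|\ge\frac b2\sum_\tau|c_\tau| .$$

*Proof* Order $P$ by decreasing $|c_\tau|$. Call $(\tau,e)$ a repeat if an earlier element has the same value under $H_e$. By the triangle inequality, the left side is at least $b\sum_\tau|c_\tau|-2\sum_{\text{repeats}}|c_\tau|$. The first $i$ elements account for at most $bi/4$ repeats. Summation by parts gives $\sum_{\text{repeats}}|c_\tau|\le\frac b4\sum_\tau|c_\tau|$. □

*Proof of Theorem 3* Notation in this proof is local. Let $h$ be a large integer, and put $a=2^h$, $\Delta=64a$ and $\varepsilon=a^{-2}$.

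*Step 1: the graph.* For $1\le j\le h$, the nodes of level $j$ are the tuples $(u;e_1,\dots,e_{j-1})$, where $u\in[a]^{h-j}$ is a word and the *seeds* $e_i$ lie in $[\Delta]$. For $j<h$, an edge of level $j$, *slot* $i\in[a]$ and seed $e\in[\Delta]$ leads from $(ui;e_1,\dots,e_{j-1})$ to $(u;e_1,\dots,e_{j-1},e)$. Its *color* is $(j,i,e)$.

Nodes of level below $h$ have $\Delta$ outgoing edges, and nodes of level above one have $a$ incoming edges. The edges at any node have distinct colors. The number $k_0$ of nodes lies between $a^{h-1}$ and $2\Delta^{h-1}$. Put
$$k_1=2(h+1)k_0,\quad J=\lceil k_1^{1/(p-1)}\rceil,\quad k=k_1J,\quad \ell=\lceil k^c\rceil+h^3,\quad n_0=\ell a^{2h}.$$
Then $k_1=2^{h^2+O(h)}$ and $k_1\le k^{1-1/p}\le2k_1$.

*Step 2: hash functions.* Let $\Omega=\{-1,1\}^\ell$ and $Q=|\Omega|$. For large $h$ we have $Q\ge n_0^2$. There are maps $H_1,\dots,H_\Delta:\Omega^a\to\Omega$ that expand every set of size at most $n_0$ by $\frac{15}{16}$.

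To see this, choose the maps at random and expose their values on a set of size $i\le n_0$. Each value repeats an earlier value of the same map with conditional probability at most $Q^{-1/2}$. More than $\Delta i/16=4ai$ repeats thus occur with probability at most $2^{\Delta i}Q^{-2ai}$. There are at most $Q^{ai}$ such sets, and $\sum_{i\ge1}(2^{64}/Q)^{ai}<1$.

*Step 3: instances and rules.* Take $d=\ell a^h$ *cells*, divided into one block of $a\ell$ cells for each node of level one. A sign pattern on a block is identified with an element of $\Omega^a$.

With probability $1-\varepsilon/2$, an instance is a uniformly random cell. Otherwise it consists of a uniformly random color and independent uniform signs $\xi_{\gamma,\omega}$, one for each edge $\gamma$ and each $\omega\in\Omega$. The *mask* $\chi_{\gamma,\omega}$ equals $\xi_{\gamma,\omega}$ on instances with the color of $\gamma$, and is zero elsewhere. The masks are orthogonal, with squared norm $\nu=\varepsilon/(2(h-1)a\Delta)$.

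For a node $v$ and $\tau\in\Omega^a$, define
$$\psi_{v,\tau}=\pi_{v,\tau}+\sum_{\gamma\text{ leaving }v}\chi_{\gamma,H_{\mathrm{seed}(\gamma)}(\tau)}-\sum_{\gamma\text{ entering }v}\chi_{\gamma,\tau_{\mathrm{slot}(\gamma)}} .$$
If $v$ has level one, $\pi_{v,\tau}$ is the pattern $\tau$ on the block of $v$, extended by zero. Otherwise $\pi_{v,\tau}=0$.

The summands have disjoint supports. So $\psi_{v,\tau}$ takes values in $\{-1,0,1\}$, and the indicator $o_v$ of its zero set depends only on $v$. The language consists of $J$ copies of each Boolean rule $\psi_{v,\tau}\pm o_v$. Hence $\ln N=a\ell\ln2+O(h^2)$, which gives the assertions about $N$ and $\varepsilon$.

*Step 4: the class-dependent strategy.* Regard $\theta\in\{-1,1\}^d$ as a function that vanishes outside the cells. For $v$ of level one, let $\tau(v)$ be the pattern of $\theta$ on its block. For an edge from $v'$ to $v$ with slot $i$ and seed $e$, let $\tau(v)_i=H_e(\tau(v'))$. All masks cancel, so
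$$\sum_v\psi_{v,\tau(v)}=\theta .$$
Thus $\theta$ is a combination of $2k_0$ rules with weights $\frac12$.

On the cells, any labeling $\eta$ is uniformly within $2^{-h-1}$ of some $g=\sum_{i=1}^{h+1}2^{-i}\theta^{(i)}$. Then $\|\eta-g\|^2\le\varepsilon/4+\varepsilon/2$, so $g$ is $\varepsilon$-optimal. It uses at most $k_1$ rules, with weights of absolute value at most one. Spreading each weight over the $J$ copies gives $p$-norm at most $(k_1J)^{1/p}/J\le1$.

This proves the bounds on $k_p^\circ$ and $k_p$. It also shows that the benchmark represents every $\theta$ exactly.

*Step 5: consequences of a short list.* Suppose a list of $n\le n_0$ rules, with unconstrained weights, serves all labelings within $\frac13$. Let $S$ be the set of pairs $(v,\tau)$ underlying it, and let $V$ be the span of the corresponding $\psi_{v,\tau}$. Let $P_V$ be the projection onto $V$, and $P$ the projection onto the functions supported on the cells.

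The $o_v$ lie in the span of the block and color indicators, which has dimension at most $a^{h-1}+ha\Delta\le d/10$. For uniformly random $\theta$, the expected squared distance from the span of the list is therefore at least
$$\Big(1-\frac\varepsilon2\Big)\Big(\frac9{10}-\frac{\operatorname{tr}(PP_VP)}d\Big).$$
It follows that $\operatorname{tr}(PP_VP)>d/2$. So $PP_VP$ has at least $d/3$ eigenvalues of size at least $\frac14$. Let $E$ be the span of their eigenvectors.

For $s\in E$, the function $f_s=P_V(PP_VP|_E)^{-1}s$ satisfies $Pf_s=s$ and $\|f_s\|^2\le4\|s\|^2$. Choose linear functionals $c_{v,\tau}$ on $E$, zero for $(v,\tau)\notin S$, such that $f_s=\sum c_{v,\tau}(s)\psi_{v,\tau}$. For an edge $\gamma$ from $v'$ to $v$ with slot $i$ and seed $e$, the coefficient of $\chi_{\gamma,\omega}$ is the functional
$$y_{\gamma,\omega}=\sum_{\tau:H_e(\tau)=\omega}c_{v',\tau}-\sum_{\tau:\tau_i=\omega}c_{v,\tau}. \tag{6}$$

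Write $|\cdot|$ for the Euclidean norm on $E\subseteq\mathbb R^d$ and for its dual norm. Then $\nu\sum y_{\gamma,\omega}(s)^2\le\|f_s\|^2\le4|s|^2/d$. Summing over an orthonormal basis of $E$ gives $\sum|y_{\gamma,\omega}|^2\le4/\nu$. At most $2\Delta n$ of these functionals are nonzero, so
$$Y:=\sum_{\gamma,\omega}|y_{\gamma,\omega}|\le\sqrt{8\Delta n/\nu}. \tag{7}$$

*Step 6: a random subgraph.* Let $b=\lceil32\ln4n_0\rceil=O(h^2)$, and choose independent uniform $b$-subsets $F_1,\dots,F_{h-1}$ of $[\Delta]$. Call a node *active* if each of its seeds $e_i$ lies in $F_i$. Call an edge active if its head is active. Let $Y_j$ be the part of $Y$ contributed by active edges of level $j$, and let $S_v=\{\tau:(v,\tau)\in S\}$. Each of the following events fails with probability at most $\frac14$.

1. At most $4n(b/\Delta)^{h-1}$ pairs of $S$ belong to active nodes of level $h$.
2. $\sum_j(\Delta/b)^jY_j\le4Y$.
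3. For every node $v$ of level $j<h$, the maps $(H_e)_{e\in F_j}$ expand all subsets of $S_v$ by $\frac34$.

The first two bounds follow from Markov's inequality, since an edge of level $j$ and its head are active with probability $(b/\Delta)^j$.

For the third, consider a nonempty set $P'\subseteq S_v$. The number of pairs $(\tau,e)$ for which $H_e(\tau)$ is attained only once on $P'$ is at least $2\sum_e|H_e(P')|-\Delta|P'|\ge\frac78\Delta|P'|$. By removing elements one at a time, we can therefore order $S_v$ so that, for each $\tau$, at least $\frac78$ of the seeds separate $\tau$ from all later elements.

By Hoeffding's (1963) inequality for sampling without replacement, fewer than $\frac34$ of the seeds in $F_j$ do so with probability at most $\exp(-b/32)\le1/(4n_0)$. Take a union bound over $S$. The elements that a given seed separates from all later ones have distinct values under that seed, which yields the required expansion.

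Fix sets $F_j$ for which all three events hold.

*Step 7: counting.* Suppose first that $n\le\frac d{24}(\Delta/b)^{h-1}$. By event 1, the functionals $c_{v,\tau}$ at active nodes of level $h$ all vanish on a subspace $E'\subseteq E$ of dimension at least $d/6$. Let $X_j$ be the sum of the norms on $E'$ of the $c_{v,\tau}$ at active nodes of level $j$. Thus $X_h=0$.

Apply Lemma 2 at every active node of level $j<h$, and use (6). Each active node of level $j+1$ has $a$ incoming edges, so
$$\tfrac b2X_j\le Y_j+aX_{j+1}.$$
In particular, $X_j\le(\Delta/b)(Y_j+X_{j+1})$. Iterating and using event 2 gives $X_1\le4Y$.

All nodes of level one are active, and $s=\sum c_{v,\tau}(s)\pi_{v,\tau}$ on $E'$. Each nonzero pattern has Euclidean norm $\sqrt{a\ell}$. Taking the trace of this identity on $E'$ gives
$$d/6\le\dim E'\le\sqrt{a\ell}\,X_1\le4\sqrt{a\ell}\,Y .$$
Together with (7), this implies $n\ge d^2\nu/(4608\,a\ell\Delta)$.

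Including the two cases set aside above, every list that serves all labelings within $\frac13$ has length at least
$$\min\Big\{n_0,\ \frac d{24}\Big(\frac\Delta b\Big)^{h-1},\ \frac{d^2\nu}{4608\,a\ell\Delta}\Big\}\ge\ell a^{2h}\,2^{-O(h\log h)}=k^{2-2/p-o(1)}\ln N .\qquad\square$$

*Proof of Theorem 4* A uniformly random $x\in\{0,1\}^s$ defines an instance with objects $(i,b)$, where $0\le i\le s$ and $b\in\{0,1\}$. The relation $\mathit{link}_0$ connects $(i-1,b)$ to $(i,b)$, and $\mathit{link}_1$ connects it to $(i,b\oplus x_i)$. The predicates $\mathit{start}$ and $\mathit{end}$ hold for $(0,0)$ and $(s,0)$, respectively. For $u\in\{0,1\}^s$, the rule with body
$$\mathit{start}(X_0),\ \mathit{link}_{u_1}(X_0,X_1),\ \dots,\ \mathit{link}_{u_s}(X_{s-1},X_s),\ \mathit{end}(X_s)$$
has the $\pm1$ value $(-1)^{u\cdot x}$. These $N$ rules are orthonormal.

If a list omits a rule $r$, every combination of its rules has loss at least one for the labeling $r$, whereas $L^*_r=0$. This gives the class-blind bound.

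For any labeling $\eta$, take an optimal $w$ and keep its $k$ entries of largest absolute value. The other entries are at most $k^{-1/p}$ in absolute value, so their Euclidean norm is at most $k^{1/2-1/p}$. For the stated $k$, this is at most $\varepsilon/3$. Since $\|\eta-f_w\|\le1$, discarding them raises the loss by at most $2\varepsilon/3+\varepsilon^2/9\le\varepsilon$. □

## References

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, *18*(21), 1–38.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, *39*, 930–945.

Barzilai, D. (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, *41*, 1704–1721.

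Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., & Strauss, M. J. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Proceedings of the 46th Allerton conference*.

Celentano, M., Misiakiewicz, T., & Montanari, A. (2021). Minimum complexity interpolation in random features models. arXiv:2103.15996.

Chaum, D. (1988). The dining cryptographers problem. *Journal of Cryptology*, *1*, 65–75.

Cohen, M. B., Nelson, J., & Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. In *Proceedings of ICALP*. Full version: arXiv:1507.02268.

De Raedt, L. (1998). Attribute-value learning versus inductive logic programming: The missing links. In *Proceedings of ILP*.

Džeroski, S., Muggleton, S., & Russell, S. (1992). PAC-learnability of determinate logic programs. In *Proceedings of COLT*.

Gordon, Y., König, H., & Schütt, C. (1987). Geometric and probabilistic estimates for entropy and approximation numbers of operators. *Journal of Approximation Theory*, *49*, 219–239.

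Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proceedings of COLT*.

Kramer, S., Lavrač, N., & Flach, P. (2001). Propositionalization approaches to relational data mining. In *Relational data mining* (pp. 262–291). Springer.

Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica*, *44*, 583–595.

Landwehr, N., Passerini, A., De Raedt, L., & Frasconi, P. (2006). kFOIL: Learning simple relational kernels. In *Proceedings of AAAI*.

Maurey, B. (1974). Un théorème de prolongement. *Comptes Rendus de l'Académie des Sciences, Série A*, *279*, 329–332.

Merkle, R. C. (1987). A digital signature based on a conventional encryption function. In *Proceedings of CRYPTO*.

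Patel, S. (2026). A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780.

Rückert, U., & Kramer, S. (2008). Margin-based first-order rule learning. *Machine Learning*, *70*, 189–206.

Schouterden, J., Davis, J., & Blockeel, H. (2019). LazyBum: Decision tree learning using lazy propositionalization. arXiv:1909.05044.

Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. *Mathematical Notes*, *63*, 785–795.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.
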